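\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{restated}{\restatedname}
\newcommand{\restatedname}{}
\newenvironment{again}[1]
 {\renewcommand{\restatedname}{Theorem \ref{#1}}\begin{restated}}
 {\end{restated}}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal G}
\newcommand{\Gin}{\mathcal G_{\overline X}}
\newcommand{\Gout}{\mathcal G_{\underline X}}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\OMB}{\mathrm{MB}(Y)}
\newcommand{\IMB}{\mathrm{MB}_{\overline X}(Y)}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Dis}{\mathrm{Dis}}

\title{A Short Proof That Causal Markov Boundaries\\ Lie in the Markov Boundary}
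\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing covariates to predict the outcome of a treatment is harder than
ordinary feature selection, because an informative covariate can make the
prediction unidentifiable. Triantafillou, Jabbari and Cooper introduced causal
Markov boundaries for this task. They stated that each one is contained in the
Markov boundary of the outcome, and derived this from the claim that each one is
a backdoor set. We prove the containment theorem, under the same hypotheses and
with a stronger conclusion, from one elementary lemma and one paragraph about
paths. The proof uses no hedges, inducing paths or backdoor sets. We also show
that the backdoor claim is false as stated, and we give the necessary and
sufficient condition for it to hold.
\end{abstract}

\section{Introduction}
The Markov boundary $\OMB$ holds all the information that the measured variables
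carry about an outcome $Y$. Predicting $Y$ after an intervention on a treatment
$X$ adds a constraint: with observational data, we can use a covariate set $\bW$
only if $P(Y|do(X),\bW)$ is identifiable. \citet{tjc}, henceforth TJC, call a set
a causal Markov boundary (CMB) if it meets this constraint, cannot be usefully
enlarged within it, and has no redundant members.

Their characterization of CMBs ends in a containment theorem: every CMB is a
subset of $\OMB$. This confines the search for CMBs to the neighborhood of the
outcome, and we take it as their main theorem. Its proof has five steps.
A lemma based on the inducing path theorem of \citet{rs} produces a bidirected
path. A second lemma turns the path into a hedge and invokes the
non-identifiability theorem of \citet{spjoint}. From this TJC conclude that every
CMB is a backdoor set. A third lemma enlarges backdoor sets by splicing paths,
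and a case analysis finishes the argument.

This note makes two contributions, summarized in Table~\ref{tab:results}:
\begin{itemize}
\item We prove the containment theorem directly (Theorem~\ref{thm:main}).
Ancestors can be added to a conditioning set without losing identifiability,
because a child can carry a noisy copy of its parent. A CMB therefore separates
$Y$ from these ancestors, which leaves only collider paths between $Y$ and the
members of the CMB. No identification theorem is invoked.
\item We settle the rest of the characterization. The backdoor claim cannot be
proved at full strength, since it has a four-node counterexample
(Theorem~\ref{thm:napkin}). We give its exact replacement
(Theorem~\ref{thm:repair}), and we reprove the consequence on which TJC's
learning algorithm depends (Theorem~\ref{thm:imb}).
\end{itemize}
TJC's consistency result for the BD score (their Theorem 4.1) is a separate
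statistical statement, and we do not treat it.

\begin{table}[t]
\centering
\begin{tabular}{|p{0.44\textwidth}|p{0.46\textwidth}|}
\hline
Theorem 3.3: the covariates of a CMB form a backdoor set. &
False in general (Theorem~\ref{thm:napkin}). Exact condition in
Theorem~\ref{thm:repair}.\\ \hline
Theorem 3.4: a CMB is a subset of $\OMB$. &
Proved and strengthened (Theorem~\ref{thm:main}).\\ \hline
Theorem 3.5: if the interventional Markov boundary is a CMB, it equals $\OMB$. &
Proved without Theorem 3.3 (Theorem~\ref{thm:imb}).\\ \hline
\end{tabular}
\caption{Statements of TJC, numbered as on arXiv, and their status here.}
\label{tab:results}
\end{table}

\section{Preliminaries}
Let $\G$ be an acyclic graph with directed and bidirected edges over $X$, $Y$ and
a set $\bV$ of covariates. In a (semi-Markovian) \emph{model} on $\G$, each
bidirected edge carries an independent latent variable, and each node is a
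function of its parents, the latent variables on its edges, and private noise.
We write $P$ for the observational distribution and $P_x$ for the distribution
under $do(X=x)$. Deleting the edges with an arrowhead at $X$ gives $\Gin$, and
deleting the directed edges out of $X$ gives $\Gout$. The district $\Dis(Y)$
consists of $Y$ and the nodes joined to it by bidirected paths, and $\Pa$ denotes
parents. Every node counts as its own ancestor. We keep TJC's standing
assumptions.

\begin{assumption}
$X$ causes $Y$, and the covariates precede both. That is, $Y$ is the only child
of $X$, and $Y$ has no children.
\end{assumption}

An interior node of a path is a \emph{collider} if both of its edges on the path
point into it. A path is \emph{open given} $\bS$ if all its colliders are
ancestors of $\bS$ and its other interior nodes are outside $\bS$. Nodes joined
by no such path are m-separated by $\bS$. A set $\bW\subseteq\bV$ is a
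\emph{backdoor set} if it m-separates $X$ and $Y$ in $\Gout$. In that case
$P(Y|do(X),\bW)=P(Y|X,\bW)$, by Rule 2 of the do-calculus \citep{pearl}.

A quantity is \emph{identifiable} if any two models on $\G$ with the same
strictly positive $P$ agree on it. These models range over all finite state
spaces, so identifiability depends on the graph alone. This is the notion used by
TJC, who decide it from the graph with the IDC algorithm \citep{spcond}. We call
a set $\bW\subseteq\bV$ \emph{identifiable} if $P(Y|do(X),\bW)$ is. Since
$P_x(\bW)=P(\bW)$, this is equivalent to identifiability of $P_x(Y,\bW)$ for all
$x$. In particular, subsets of identifiable sets are identifiable.

\section{Markov Boundaries}
\subsection{Observational and Interventional Markov Boundaries}
As in TJC's proofs, the Markov boundary is read from the graph
\citep{richardson}. Since $Y$ has no children, it is
\begin{equation}\label{eq:mb}
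\OMB=\bigl(\Dis(Y)\cup\Pa(\Dis(Y))\bigr)\setminus\{Y\}.
\end{equation}
The same expression, evaluated in $\Gin$, is the \textbf{interventional Markov
boundary} $\IMB$. Thus $X\in\IMB\subseteq\OMB$.

\subsection{Causal Markov Boundaries}
\begin{definition}[TJC]
A set $\bZ\subseteq\bV\cup\{X\}$, with covariates $\bW=\bZ\setminus\{X\}$, is a
\textbf{causal Markov boundary} if
\begin{enumerate}
\item $\bW$ is identifiable;
\item $P(Y|do(X),\bT)=P(Y|do(X),\bW)$ for every identifiable $\bT\supseteq\bW$;
\item $P(Y|do(X),\bS)\neq P(Y|do(X),\bW)$ for every $\bS\subsetneq\bW$.
\end{enumerate}
\end{definition}
Conditions 2 and 3 refer to the data-generating model. We call this model
\emph{faithful} if the conditional independences of $P_x$ are exactly the
m-separations of $\Gin$. This is the hypothesis of TJC's Theorems 3.3 and 3.4.

\subsubsection{Characterization}
All proofs are in the supplement. The main result places every CMB inside the
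interventional boundary, and hence inside the observational one.

\begin{theorem}\label{thm:main}
In a faithful model, every CMB $\bZ$ satisfies $\bZ\subseteq\IMB\subseteq\OMB$.
\end{theorem}

A proof that passes through backdoor sets cannot cover all cases. The obstacle is
the napkin graph of \citet{why}, shown in Fig.~\ref{fig:napkin}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex]
\node (A) at (0,0) {$A$};
\node (B) at (1.6,0) {$B$};
\node (X) at (3.2,0) {$X$};
\node (Y) at (4.8,0) {$Y$};
\draw[->] (A) -- (B);
\draw[->] (B) -- (X);
\draw[->] (X) -- (Y);
\draw[<->] (A) to[bend left=30] (X);
\draw[<->] (A) to[bend left=45] (Y);
\end{tikzpicture}
\caption{The napkin graph. The set $\{X\}$ is a CMB, although the backdoor path
$X\leftarrow B\leftarrow A\leftrightarrow Y$ is open.}
\label{fig:napkin}
\end{figure}

\begin{theorem}\label{thm:napkin}
The napkin graph has a faithful model in which $\{X\}$ is a CMB, although
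$\emptyset$ is not a backdoor set.
\end{theorem}

The step that fails in TJC's argument is their second lemma, which is used to
conclude that every identifiable set extends to a backdoor set. In
Fig.~\ref{fig:napkin}, it would build a hedge for $P(Y|do(X))$ on the path
$X\leftrightarrow A\leftrightarrow Y$, making $A$ a root. The roots of such a
hedge must be ancestors of $Y$ in $\Gin$, but $A$ reaches $Y$ only through $X$.
Once the parents of $X$ are accounted for, the claim becomes an equivalence.

\begin{theorem}\label{thm:repair}
In a faithful model, the covariates $\bW$ of a CMB form a backdoor set if and
only if $\bW\cup\Pa(X)$ is identifiable.
\end{theorem}

For example, the backdoor claim is correct when each observed parent of $X$, if
there is any, has a directed path to $Y$ that avoids $X$. The condition then
follows from Lemma~\ref{lem:copy}. The claim is also correct in the case where
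TJC's algorithm FindIMB pools observational and experimental data.

\begin{theorem}\label{thm:imb}
If $\IMB$ is a CMB, then $\IMB=\OMB$, and its covariates form a backdoor set.
\end{theorem}

\section{Related work}
We know of no proof of the containment theorem other than TJC's, and of no
earlier correction of the backdoor claim. The tools we use have precedents.
\textbf{Markov boundaries:} The description of the boundary by districts and
collider paths is from \citet{richardson}. TJC's third lemma already picks a
non-collider in $\OMB$ on an open path and plays it against Condition 2. We keep
this idea. What changes is the reason that the non-collider can be added to the
conditioning set: it is an ancestor, so no backdoor property is needed.
\textbf{Identifiability:} Lemma~\ref{lem:copy} is a form of a known reduction to
ancestral sets. The idea of passing information to a child by enlarging its state
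space appears in the completeness proof of \citet{hv}, and the downward extension
lemma of \citet{sphier} plays a similar role. Lemma~\ref{lem:parity} is a special
case of known non-identifiability results \citep{tp,spjoint}, and adapts their
parity constructions. We prove both lemmas in full.
\textbf{The napkin graph:} The graph, its ratio formula and its lack of
adjustment sets are well known \citep{why,helske}, and \citet{tikka} determines
the graphs in which the formula is valid. Our addition is its consequence for
CMBs.
\textbf{Adjustment sets:} For pre-treatment covariates, \citet{li} show that if
an adjustment set exists, then one exists inside $\OMB$. That result does not
constrain all CMBs, and it does not apply to effects identified by other means.

\section{Discussion}
The containment theorem needs only one property of identifiability, closure under
taking ancestors. With a known graph, the search for CMBs can be limited to
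subsets of $\IMB$, but limiting it to backdoor sets can miss some of them. The
pooling rule of FindIMB remains justified by Theorem~\ref{thm:imb}. Post-treatment
covariates would need a different argument, since $P_x(\bW)=P(\bW)$ can then
fail.

\newpage
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\section{Proofs}
\subsection{The containment theorem}
For $\bW\subseteq\bV$, let $\bW^*$ be the set of covariates that are ancestors of
$\bW\cup\{Y\}$ in $\Gin$.

\begin{lemma}\label{lem:copy}
If $\bW$ is identifiable, then so is $\bW^*$.
\end{lemma}
\begin{proof}
By induction, it suffices to add to $\bW$ one covariate $R$ that has a child
$C\in\bW\cup\{Y\}$. Take two models with the same positive $P$. In both, give $C$
a second coordinate $\tilde R$, which the children of $C$ ignore: according to a
private fair coin, $\tilde R$ is either $R$ or an independent draw from $P(R)$.
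Since $R\to C$, these are again models on $\G$. Their observational distributions
are equal and positive, because both arise from $P$ through the same positive
kernel. As $\bW$ is identifiable, the models agree on $P_x(Y,\bW,\tilde R)$.
Hence they agree on
\[
P_x(y,\mathbf w,R=r)=2P_x(y,\mathbf w,\tilde R=r)-P_x(y,\mathbf w)\,P(R=r).
\qedhere
\]
\end{proof}

In $\Gin$, the only edge at $X$ is $X\to Y$, so $X$ has no bearing on paths from
$Y$ to a covariate. For $\bS\subseteq\bV$ and $Q\in\bV\setminus\bS$, faithfulness
therefore gives
\begin{equation}\label{eq:faith}
P(Y|do(X),\bS,Q)=P(Y|do(X),\bS)
\iff \bS\text{ m-separates $Y$ and $Q$ in }\Gin .
\end{equation}

\begin{again}{thm:main}
In a faithful model, every CMB $\bZ$ satisfies $\bZ\subseteq\IMB\subseteq\OMB$.
\end{again}
\begin{proof}
We have $X\in\IMB$, so let $Q\in\bW=\bZ\setminus\{X\}$. By Condition 3 and
\eqref{eq:faith}, some path $\pi$ from $Y$ to $Q$ in $\Gin$ is open given
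$\bW\setminus\{Q\}$. Suppose that $\pi$ has an interior non-collider $R$. Then
$R\notin\bW$. Following the arrows of $\pi$ out of $R$ leads to an endpoint or to
a collider, so $R\in\bW^*$. By Lemma~\ref{lem:copy}, $\bW\cup\{R\}$ is
identifiable, and by Condition 2 and \eqref{eq:faith}, $\bW$ m-separates $Y$ and
$R$. But the part of $\pi$ from $Y$ to $R$ is open given $\bW$, a contradiction.
Thus every interior node of $\pi$ is a collider. Since $Y$ has no children, all
edges of $\pi$ are bidirected, except that the last may be directed out of $Q$.
By \eqref{eq:mb}, $Q\in\IMB$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\subsection{The backdoor claim}
\begin{lemma}\label{lem:parity}
If $\G$ has a path
$X\leftrightarrow C_1\leftrightarrow\dots\leftrightarrow C_k\leftrightarrow Y$
with $k\ge0$ and all $C_i\in\bW$, then $\bW$ is not identifiable.
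\end{lemma}
\begin{proof}
Put independent uniform signs $U,U_1,\dots,U_k\in\{-1,1\}$ on the successive
edges of the path. Let $\varepsilon$ be an independent sign with mean $1/2$, and
let the covariates off the path be independent uniform signs. For
$s\in\{0,1\}$, write $U_0=U^s$ and define a model by
\[
X=U,\qquad C_i=U_{i-1}U_i,\qquad Y=X^sU_k\,\varepsilon .
\]
In both models $U,C_1,\dots,C_k$ are independent uniform signs, and
$Y=(XU)^s\,C_1\cdots C_k\,\varepsilon$. Without intervention $XU=1$, so the two
models have the same positive $P$. Under $do(X=x)$, the mean of $Y$ given $\bW$
is $\frac12C_1\cdots C_k$ for $s=0$. It is $0$ for $s=1$, because $U$ is
independent of $(\bV,\varepsilon)$.
\end{proof}

\begin{again}{thm:napkin}
The napkin graph has a faithful model in which $\{X\}$ is a CMB, although
$\emptyset$ is not a backdoor set.
\end{again}
\begin{proof}
The path $X\leftarrow B\leftarrow A\leftrightarrow Y$ has no collider, so
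$\emptyset$ is not a backdoor set. Let $U$ and $U'$ be the latent variables on
$A\leftrightarrow X$ and $A\leftrightarrow Y$. In any model with positive $P$,
\[
\sum_a\frac{P(a,b,x,y)}{P(b|a)}
=\sum_{u,u'}P(u)P(u')P(x|b,u)P(y|x,u')
=P_x(y)\sum_uP(u)P(x|b,u),
\]
with integrals in place of sums for continuous latent variables. Normalizing the
left side over $y$ gives $P_x(y)$, so $\emptyset$ is identifiable. By
Lemma~\ref{lem:parity}, $\{A\}$ and $\{A,B\}$ are not identifiable. By
Lemma~\ref{lem:copy}, neither is $\{B\}$, since $\{B\}^*=\{A,B\}$. Conditions 2
and 3 thus hold trivially, and $\{X\}$ is a CMB in every model on this graph.

It remains to give a faithful model. Let all variables take values in $\{0,1\}$,
with $U$ and $U'$ uniform, and set
\begin{align*}
P(A=1|u,u')&=(1+u+u')/4, & P(B=1|a)&=(1+a)/4,\\
P(X=1|b,u)&=(1+b+u)/4, & P(Y=1|x,u')&=(1+x+u')/4.
\end{align*}
The graph $\Gin$ is $B\leftarrow A\leftrightarrow Y\leftarrow X$. Its
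m-separations give independences in any model, so we check its m-connections.
The variable $B$ depends on $A$ given any other variables, since
$P_x(b|a,y)=P(b|a)$. Bayes' rule gives $P(U'=1|a)=(3+2a)/8$, so for
$\bS\subseteq\{A,B\}$,
\[
P_x(Y=1|\mathbf s)=(11+8x+2m)/32,\qquad\text{where } m=P(A=1|\mathbf s).
\]
Here $m$ increases strictly with $a$ if $A\in\bS$, and with $b$ if $\bS=\{B\}$.
So $Y$ always depends on $A$, and it depends on $B$ unless $A$ is given. This
proves faithfulness for each fixed $x$. If $X$ is instead assigned by a fair
coin, these dependences persist, and the same formula shows that $Y$ depends on
$X$ given any $\bS$. The odds of $X=1$ given $Y=1$ and $\mathbf s$ are then
$(19+2m)/(11+2m)$, which is strictly monotone in $m$. So, given $Y$, the variable
$X$ always depends on $A$, and it depends on $B$ unless $A$ is given. There are
no other m-connections.
\end{proof}

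\begin{again}{thm:repair}
In a faithful model, the covariates $\bW$ of a CMB form a backdoor set if and
only if $\bW\cup\Pa(X)$ is identifiable.
\end{again}
\begin{proof}
Let $\bW\cup\Pa(X)$ be identifiable. By Lemma~\ref{lem:copy}, so is
$\bT=(\bW\cup\Pa(X))^*$. Suppose that a path $\pi$ from $Y$ to $X$ in $\Gout$ is
open given $\bW$. Each interior node is an ancestor of $\bW\cup\{X,Y\}$ in
$\Gout$, and so lies in $\bT$. An interior non-collider would be a node of
$\bT\setminus\bW$ joined to $Y$ by a subpath that avoids $X$ and is open given
$\bW$, contrary to Condition 2 and \eqref{eq:faith}. So all interior nodes are
colliders. Neither endpoint has a child in $\Gout$, so $\pi$ is bidirected. Now
Lemma~\ref{lem:parity} contradicts the identifiability of $\bT$.

Conversely, let $\bW$ be a backdoor set, and work in $\Gout$. Suppose that a path
from $Y$ to some $R\in\Pa(X)\setminus\bW$ is open given $\bW$. It avoids $X$,
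which has no children and is not in $\bW$. Appending $R\to X$ gives an open path
from $Y$ to $X$, which is impossible. So $\bW$ m-separates $Y$ from
$\{X\}\cup(\Pa(X)\setminus\bW)$. The weak union property of m-separation allows
part of a separated set to be moved into the conditioning set \citep{pearl}.
Hence $\bW\cup\Pa(X)$ is a backdoor set, and it is identifiable by Rule 2.
\end{proof}

\begin{again}{thm:imb}
If $\IMB$ is a CMB, then $\IMB=\OMB$, and its covariates form a backdoor set.
\end{again}
\begin{proof}
Let $\bW=\IMB\setminus\{X\}$. The interior nodes of a bidirected path from $X$ to
$Y$ would all lie in $\bW$, so Lemma~\ref{lem:parity} and Condition 1 exclude
such a path. Thus $X\notin\Dis(Y)$ in $\G$. Deleting the edges into $X$ then
changes neither this district nor its parents, and $\IMB=\OMB$.

On any path from $Y$ to $X$ in $\Gout$, let $R$ be the first node after $Y$ that
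is not a collider. The nodes before $R$ form a bidirected path, and $R$ is in
$\Dis(Y)$ or has a child there in $\Gout$. Neither is true of $X$. So $R$ is an
interior non-collider in $\OMB\setminus\{X\}=\bW$, and it blocks the path.
\end{proof}

\end{document}
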